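# Cross-Validated Forward Regression Needs log p Folds in High-Dimensional Sparse Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forward regression is commonly tuned by $K$-fold cross-validation and then rerun on the whole sample. This paper shows that doing so can destroy the convergence rates available under a theoretically chosen threshold. If $K\log K\le c\log p$, the cross-validated estimator can be inconsistent in prediction error norm, even with Gaussian data, at most three relevant covariates, and eigenvalues bounded away from zero. This holds whether the number of steps or the threshold is tuned. For the number of steps and bounded sparsity, a converse is proved. When $K\log K\ge C\log p$ and $K=O(\log p)$, the worst-case squared error is of order $p^{\Theta(1/K)}\log p/n$. Thus order $\log p$ folds give the usual rate, and no smaller order does.

**Keywords:** forward regression, cross-validation, high-dimensional models, sparsity, lower bounds.

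## 1. Introduction

Forward regression builds a linear model one covariate at a time, always adding the covariate that most reduces the residual sum of squares. Its user must decide when to stop. This paper studies what happens when that decision is left to cross-validation.

Kozbur [14, 15] shows that forward regression attains the prediction rate $\sqrt{s_0\log p/n}$ and selects $O(s_0)$ covariates, assuming of the design only a lower bound on sparse eigenvalues. The stopping threshold in that result depends on the sparse eigenvalues, which are unknown in practice. The natural improvement would be the same theorem with a cross-validated stopping rule, which is the textbook way to tune the method [12]. For Lasso, such an improvement exists. Chetverikov, Liao and Chernozhukov [5] prove that cross-validation with a fixed number of folds loses at most a logarithmic factor.

Earlier feasible stopping rules with guarantees use information criteria [10, 19] or hypothesis tests [15]. General oracle inequalities for cross-validation [18] concern the estimators fitted on the training samples, and Lecué and Mitchell [16] point out that passing to the refitted estimator requires a form of stability. Breiman [2] argued that subset selection is unstable, and Feng and Yu [7] document that different splits lead to different models. A bounded number of folds is known to lose a constant factor in a regression problem studied by Arlot [1]. Jain, Braun and Imaizumi [11, Proposition G.2] give an example of suboptimal stopping after refitting in a proportional-dimension regime. These results leave open whether cross-validated forward regression is consistent in sparse models.

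This paper shows that it need not be, and determines the order of the number of folds that repairs it. In the main example, cross-validating the number of steps gives a model that misses almost all of the signal. Cross-validating the threshold gives a model that fits almost all of the noise. A second example shows that the first procedure is inconsistent even on nearly orthogonal designs, where the theorem of [5] for Lasso applies.

The idea behind the lower bounds is that the forward path can detect its own sample size. The largest spurious correlation in a large family of covariates is of order $\sqrt{\log p/n}$, with relative fluctuations of order only $1/\log p$. Removing a fold raises it by a relative amount of order $1/K$. When $K$ is small compared with $\log p$, one family can therefore win the first step in the training samples while another wins it in the full sample. Cross-validation then tunes the wrong path. The upper bound shows that, for every design considered, a fraction $p^{-O(1/K)}$ of the training samples follow the full-sample path, provided there are enough folds for this fraction to be seen.

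## 2. Framework

The notation follows [14]. The data $\{(x_i,y_i)\}_{i=1}^n$, with $x_i\in\mathbb R^p$, satisfy
$$y_i=x_i'\theta_0+\varepsilon_i .$$
The support of $\theta_0$ is $S_0$ and has $s_0$ elements. Covariates in $S_0$ are called *true* and the others *false*. Write $\mathbb E_n$ for the sample average, and set
$$\ell(\theta)=\mathbb E_n[(y_i-x_i'\theta)^2],\qquad \ell(S)=\min_{\operatorname{supp}(\theta)\subseteq S}\ell(\theta).$$
The *gain* of covariate $j$ at $S$ is $-\Delta_j\ell(S)=\ell(S)-\ell(S\cup\{j\})$. Estimators are judged by the prediction error norm
$$\mathscr E(\theta)=\mathbb E_n[(x_i'\theta-x_i'\theta_0)^2]^{1/2}.$$

> **Algorithm 1: Forward Regression**
>
> **Initialize.** $\hat S_0=\emptyset$.
>
> **For** $k=1,\dots,n$: form $\hat S_k$ by adding to $\hat S_{k-1}$ the covariate with the largest gain, breaking ties by index.
>
> **Set.** $\hat\theta_k$ is the least squares estimate on $\hat S_k$. For a threshold $t\ge0$, $k(t)$ is the first $k$ such that no gain at $\hat S_k$ exceeds $t$.

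The estimator analyzed in [14] is $\hat\theta_{k(t)}$. For cross-validation, the observations are divided, independently of the data, into folds $I_1,\dots,I_K$ of size $m=n/K$. A superscript $v\ge1$ marks a quantity computed from the training sample that omits $I_v$.

> **Algorithm 2: Cross-Validated Forward Regression**
>
> **Run** Algorithm 1 on each training sample, and let
> $$\mathrm{CV}(k_1,\dots,k_K)=\frac1n\sum_{v=1}^K\sum_{i\in I_v}(y_i-x_i'\hat\theta^v_{k_v})^2 .$$
> **Step version.** Choose $\hat k$ minimizing $\mathrm{CV}(k)=\mathrm{CV}(k,\dots,k)$ over $0\le k\le n-m$. Return $\hat\theta_{\rm step}=\hat\theta_{\hat k}$.
>
> **Threshold version.** Choose $\hat t$ minimizing $\mathrm{CV}(k^1(t),\dots,k^K(t))$ over $t\ge0$. Return $\hat\theta_{\rm thr}=\hat\theta_{k(\hat t)}$.

All results below hold for every choice among minimizers.

## 3. Analysis of Cross-Validated Forward Regression

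Consider a sequence of problems with $n\to\infty$. The distribution, $p$ and $K$ may depend on $n$, while the constants $\bar s\ge 1$, $B$ and $\varphi$ do not.

**Condition 1** [*Model and Sparsity*]. The observations are i.i.d., with $x_i\sim N(0,\Sigma)$, $\Sigma_{jj}=1$, and $\varepsilon_i\sim N(0,1)$ independent of $x_i$. In addition, $s_0\le\bar s$ and $\|\theta_0\|_2\le B$.

**Condition 2** [*Eigenvalues*]. $\lambda_{\min}(\Sigma)\ge\varphi>0$.

**Condition 3** [*Dimensions*]. $p\ge n^2$, $(\log p)^5=o(n)$, $2\le K=O(\log p)$, and $K$ divides $n$.

These conditions imply the sparsity, sparse eigenvalue and threshold conditions of [14] when $t$ is a large constant times $\log p/n$. With that threshold, the bound in [14] is $\mathscr E^2=O_P(\log p/n)$.

**Theorem 1.** *For every $\eta\in(0,1)$ there is $c_0>0$ such that the following hold whenever $(n,p,K)$ satisfy Condition 3 and $K\log K\le c_0\log p$.*

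*(i) There are distributions satisfying Conditions 1–2, with $s_0=2$ and $\mathrm E[(x_i'\theta_0)^2]=1$, such that*
$$\mathscr E(\hat\theta_{\rm step})\ge1-\eta$$
*with probability $1-o(1)$. At the same time, $\mathrm{CV}(\hat k)$ converges in probability to the noise variance.*

*(ii) There are distributions satisfying Conditions 1–2, with $s_0=3$, such that*
$$\mathscr E(\hat\theta_{\rm thr})\ge1-\eta\quad\text{and}\quad k(\hat t)\ge\frac{n}{300\log p}$$
*with probability $1-o(1)$.*

The theorem covers every fixed $K$. In part (i), the final model is hardly better than the empty one, although cross-validation reports that all of the signal has been found. In part (ii), both the prediction bound and the model size bound of [14] fail.

The design in Theorem 1 has large maximal eigenvalues, as [14] permits. Excluding such designs does not rescue the step version.

**Theorem 2.** *Fix $K\ge2$ and $\eta\in(0,1)$, and assume Condition 3. There is $c>0$, depending only on $K$ and $\eta$, with the following property. For every $\alpha>0$ there are distributions satisfying Condition 1, with all eigenvalues of $\Sigma$ in $[1-\eta,1+\eta]$, such that*
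$$\liminf_{n}\ \mathrm P\big(\mathscr E(\hat\theta_{\rm step})\ge c\big)\ge1-\alpha .$$

The next two theorems describe the effect of using more folds.

**Theorem 3.** *Let $c_0$ be the constant constructed for Theorem 1 with $\eta=1/2$. Assume Condition 3, $K\log K\ge c_0\log p$, and $K=o(\log p)$. There are distributions satisfying Conditions 1–2, with $s_0=3$, such that with probability $1-o(1)$,*
$$\mathscr E(\hat\theta_{\rm step})^2\ge\frac12\,p^{c_0/K}\,\frac{\log p}{n}.$$

**Theorem 4.** *There is $C_0$, depending only on $\bar s,B,\varphi$, such that under Conditions 1–3 and $K\log K\ge C_0\log p$,*
$$\mathscr E(\hat\theta_{\rm step})^2=O_P\Big(p^{C_0/K}\,\frac{\log p}{n}\Big),\qquad \hat k=O_P(1).$$

For $\bar s\ge3$, $B$ large and $\varphi$ small, the worst case under Conditions 1–3 is therefore as follows.

| Number of folds | Worst-case $\mathscr E(\hat\theta_{\rm step})^2$ |
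|---|---|
| $K\log K\le c_0\log p$ | bounded away from zero |
| $K\log K\ge C_0\log p$ and $K=o(\log p)$ | $p^{\Theta(1/K)}\log p/n$ |
| $K\asymp\log p$ | $O_P(\log p/n)$ |

In particular, the rate of [14] holds uniformly for the step version if and only if $\liminf K/\log p>0$. Uniform consistency begins earlier, at $K\asymp\log p/\log\log p$.

The failure of the step version is caused entirely by the refit. By (4.11) below and convexity, the average $K^{-1}\sum_v\hat\theta^v_{\hat k}$ has out-of-sample excess risk $O_P(\log p/n)$ for every $K$ allowed by Condition 3.

## 4. Proof of Theorem 1

The proof has seven steps. Steps 1–3 establish facts that hold under Conditions 1–3 in general and are reused later. Step 4 constructs the design. Step 5 shows that the first selection separates the full sample from the training samples. Steps 6 and 7 prove parts (i) and (ii).

Write $L=\log p$, $\lambda=\sqrt{L/n}$, and $\bar\Phi=1-\Phi$ for the standard normal tail. The superscript $v=0$ denotes the full sample. Sample $v$ has size $n_v\ge n/2$ and average $\mathbb E^v$. Its data columns are $\mathbf x_j$ and $\mathbf y$, and $\mathscr Q_S$ projects onto the orthogonal complement of $\{\mathbf x_j:j\in S\}$. Positive constants $c,C$ depend only on $\bar s,B,\varphi$ and may change between occurrences. Inequalities are asserted for large $n$. Set
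$$R^v_k=(\hat\theta^v_k-\theta_0)'\Sigma(\hat\theta^v_k-\theta_0),\qquad \bar R_k=\frac1K\sum_{v=1}^KR^v_k,\qquad \beta(S)^2=\sum_{j\notin S}\theta_{0j}^2 .$$

### Step 1

This step treats models of bounded size. Let $z=(x',y)'$ and $\Gamma=\mathrm E[zz']$. Since $\operatorname{Var}(x'd+d_0y)\ge\varphi\|d+d_0\theta_0\|_2^2+d_0^2$, it holds that $\lambda_{\min}(\Gamma)\ge c$.

Let $\mathscr G^v$ be the event that every entry of $\mathbb E^v[zz']-\Gamma$ is at most $C\lambda$ in absolute value. By Bernstein's inequality and a union bound, $\mathscr G=\bigcap_{v=0}^K\mathscr G^v$ has probability $1-o(1)$. The rest of this step takes place on $\mathscr G$. There, $\|\mathbb E^v[x\varepsilon]\|_\infty\le C\lambda$ and $\ell^v(\theta_0)=1+O(\lambda)$. Also, uniformly over vectors $d$ with a bounded number of nonzero entries,
$$\mathbb E^v[(x'd)^2]=(1+o(1))\,d'\Sigma d. \tag{4.1}$$

For $j\notin S$, the gain in sample $v$ is the square of
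$$T^v_{jS}=\frac{\mathbf y'\mathscr Q_S\mathbf x_j}{\sqrt{n_v}\,\|\mathscr Q_S\mathbf x_j\|_2}.$$
Let $r_S$ be the population residual of $y$ on $x_S$. Let $\tilde x_{jS}$ be the population residual of $x_j$ on $x_S$, scaled to unit variance, and put $T_{jS}=\mathrm E[\tilde x_{jS}y]$. Both $T^v_{jS}$ and $T_{jS}$ are a partial covariance divided by the square root of a partial variance. For bounded $|S|$, this function of the second moments has bounded first and second derivatives near $\Gamma$. Taylor's theorem gives, uniformly in $v$, $j$ and such $S$,
$$T^v_{jS}=T_{jS}+(\mathbb E^v-\mathrm E)[\psi_{jS}]+O(\lambda^2),\qquad \psi_{jS}=\tilde x_{jS}r_S-\tfrac12T_{jS}\tilde x_{jS}^2 . \tag{4.2}$$
The middle term is $O(\lambda)$.

Next, fix $k$, let $|S|\le k$, and let $\hat\theta$ be the least squares estimate on $S$ in sample $v$. Apply the identity
$$\ell^v(\theta_0+d)-\ell^v(\theta_0)=\mathbb E^v[(x'd)^2]-2\mathbb E^v[\varepsilon x']d$$
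at $\hat\theta$, and then at the restriction of $\theta_0$ to $S$. This gives
$$\tfrac\varphi4\|\hat\theta-\theta_0\|_2^2-C(k+\bar s)\lambda^2\le\ell^v(S)-\ell^v(\theta_0)\le3\bar s\beta(S)^2+C\lambda^2 . \tag{4.3}$$
Since $\|\hat\theta-\theta_0\|_2\ge\beta(S)$, there is a constant $C(k)$ with
$$\varphi\,\beta(\hat S^v_k)^2\le R^v_k\le C(k)\{\beta(\hat S^v_k)^2+\lambda^2\}. \tag{4.4}$$

Finally, there is a constant $k_*$ such that, for all $v$,
$$\beta(\hat S^v_{k_*})\le C\lambda. \tag{4.5}$$
This follows from a simple case of arguments in [6] and [20]. After residualizing on $S$, the unselected true covariates have a Gram matrix with eigenvalues at least $\varphi/2$ and diagonal at most $2$. Hence
$$\ell^v(S)-\ell^v(\theta_0)\le\ell^v(S)-\ell^v(S\cup S_0)\le(4\bar s/\varphi)\max_j\{-\Delta_j\ell^v(S)\}.$$
So $e_k=\ell^v(\hat S_k^v)-\ell^v(\theta_0)$ satisfies $e_{k+1}\le(1-\varphi/(4\bar s))e_k$. Choose an integer $D$ with $3\bar s(1-\varphi/(4\bar s))^D\le\varphi/8$, and let $k_*=(\bar s+1)D$. Among the first $k_*$ steps, some run of $D$ consecutive steps selects no true covariate. Along that run $\beta$ is constant, and (4.3) gives $\frac\varphi4\beta^2\le\frac\varphi8\beta^2+C\lambda^2$. This proves (4.5).

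### Step 2

This step shows that unnecessary steps are costly. Let $J$ be a set of at least $p^{0.9}$ false covariates, and suppose $\Sigma-\tau^2\operatorname{diag}(1_J)$ is positive semidefinite. In each sample, the following holds with probability at least $1-e^{-\sqrt p}$. For every $S$ with $|S|\le n$ and $\ell^v(S)>0$, some $j\in J\setminus S$ satisfies
$$-\Delta_j\ell^v(S)\ge\ell^v(S)\,\frac{\tau^2L}{2\|\mathscr Q_S\mathbf x_j\|_2^2}. \tag{4.6}$$

To see this, represent each $x_j$, $j\in J$, as having its own independent $N(0,\tau^2)$ summand. Fix $S$, and condition on everything except the summands with $j\in J\setminus S$. Then $\mathbf r=\mathscr Q_S\mathbf y/\|\mathscr Q_S\mathbf y\|_2$ is fixed, and the variables $\mathbf r'\mathbf x_j$, $j\in J\setminus S$, are independent normals with variance $\tau^2$. Each exceeds $\tau\sqrt{L/2}$ in absolute value with probability at least $\bar\Phi(\sqrt{L/2})\ge p^{-1/3}$. The gain equals $\ell^v(S)(\mathbf r'\mathbf x_j)^2/\|\mathscr Q_S\mathbf x_j\|_2^2$. The total failure probability is therefore at most $(p+1)^n\exp\{-(p^{0.9}-n)p^{-1/3}\}\le e^{-\sqrt p}$, since $n\le\sqrt p$.

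Take $J$ to be all false covariates and $\tau^2=\varphi$. With probability $1-o(1)$, every step in every sample then multiplies the loss by at most $1-\varphi\lambda^2/4$. By (4.3) and (4.5), the loss at step $k_*$ is at most $\ell^v(\theta_0)+C\lambda^2$. For all $k$ above a constant, it follows that
$$c\min(k\lambda^2,1)\le\ell^v(\theta_0)-\ell^v(\hat S^v_k)\le2\mathbb E^v[\varepsilon x'](\hat\theta^v_k-\theta_0)\le C\lambda\sqrt{kR^v_k}.$$
Because $k\lambda^2\le L$, this yields
$$R^v_k\ge c\min(k\lambda^2,1/L)\qquad\text{for }C\le k\le n-m. \tag{4.7}$$

Now fix $k>k_0$ and suppose $S_0\subseteq\hat S^v_{k_0}$. From step $k_0$ onward, the squared in-sample prediction error equals $\ell^v(\theta_0)$ minus the current loss. It is $O(\lambda^2)$ at steps $k_0$ and $k$, and it grows by at least $c\lambda^2$ between them. By (4.1),
$$R^v_k\ge R^v_{k_0}+c\lambda^2. \tag{4.8}$$

### Step 3

This step analyzes the cross-validation criterion. Given training sample $v$, the variables $x_i'(\hat\theta^v_k-\theta_0)$, $i\in I_v$, are i.i.d. $N(0,R^v_k)$ and independent of the errors in $I_v$. Therefore
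$$\mathrm{CV}(k_1,\dots,k_K)-\mathbb E_n[\varepsilon^2]=\frac1K\sum_{v=1}^K\Big\{U^v_{k_v}R^v_{k_v}-2Z^v_{k_v}\sqrt{U^v_{k_v}R^v_{k_v}/m}\Big\}, \tag{4.9}$$
where each $mU^v_k$ is $\chi^2_m$ and each $Z^v_k$ is standard normal. No independence across $v$ or $k$ is needed.

A union bound gives $\max_{v,k}|U^v_k-1|=o_P(1)$. Let $V_k=K^{-1}\sum_v(Z^v_k)^2$. Jensen's inequality gives $\mathrm E[e^{V_k/4}]\le\sqrt2$, so $\max_kV_k/\log(k+2)=O_P(1)$. Apply Cauchy–Schwarz to the cross terms in (4.9), and complete the square in $\mathrm{CV}(\hat k)\le\mathrm{CV}(k_0)$. For each fixed $k_0$, the result is
$$\bar R_{\hat k}^{1/2}\le(1+o_P(1))\bar R_{k_0}^{1/2}+O_P(1)\sqrt{K\log(\hat k+2)/n}. \tag{4.10}$$

Taking $k_0=k_*$ gives $\bar R_{\hat k}\le O_P(1)\lambda^2\log(\hat k+2)$, which is $o_P(1/L)$. Comparison with (4.7) gives $\hat k\le O_P(1)\log(\hat k+2)$. Hence
$$\hat k=O_P(1),\qquad\bar R_{\hat k}=O_P(\lambda^2),\qquad \mathrm{CV}(\hat k)=1+o_P(1). \tag{4.11}$$

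Suppose in addition that $K=o(L)$. Fix $k_0$, and let $\mathscr V=\{v\ge1:S_0\not\subseteq\hat S^v_{k_0}\}$. Then for every sequence $\eta_n\to0$,
$$\mathrm P\Big(\hat k>k_0\ \text{ and }\ \frac1K\sum_{v\in\mathscr V}(R^v_{k_0}+\lambda^2)\le\eta_n\lambda^2\Big)\to0. \tag{4.12}$$
Indeed, when the second inequality holds, (4.4) gives $\bar R_{k_0}=O(\lambda^2)$. Then (4.10) gives $\bar R_{\hat k}\le\bar R_{k_0}+o_P(\lambda^2)$. On the other hand, (4.8) gives $\bar R_k\ge\bar R_{k_0}+(c-o(1))\lambda^2$ for each fixed $k>k_0$. Since $\hat k=O_P(1)$, (4.12) follows.

### Step 4

This step constructs the design. Let
$$\delta=(\eta/100)^2,\qquad c_0=\delta/200,\qquad N_A=\lfloor p^\delta\rfloor,\qquad N_B=\lfloor p^{\delta/2}\rfloor.$$
Let $u,f,f^*,x_3$ and all $g_j,e_j,e^*_j,e_{jl}$ be independent standard normals. Put $h=\sqrt\delta\,u+\sqrt{1-\delta}\,f^*$. The covariates are $x_3$ and
$$\begin{aligned}
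x_1&=\tfrac12\sqrt\delta\,u+f,\qquad x_2=\tfrac12\sqrt\delta\,u-f,\\
a_j&=\alpha_nh+e_j &&(j\le N_A),\\
b_j&=h+\sqrt{1-\delta}\,g_j+\sqrt\delta\,e^*_j &&(j\le N_B),\\
w_{jl}&=\sqrt{1-\delta}\,g_j+\sqrt\delta\,e_{jl} &&(j\le N_B).
\end{aligned}$$
The $w_{jl}$ are called the *followers* of $b_j$. They fill the remaining coordinates and are divided as evenly as possible, so each $b_j$ has at least $p^{0.9}$ of them. The outcome is
$$y=u+\vartheta x_3+\varepsilon=\delta^{-1/2}(x_1+x_2)+\vartheta x_3+\varepsilon.$$
The numbers $\alpha_n=1-O(\lambda)$ and $\vartheta=o(1)$ are chosen later.

Consider a linear combination of the covariates with coefficient vector $d$. Its variance is the sum of its squared loadings on the independent normals. The $e$ variables contribute at least $\delta\sum_{j>3}d_j^2$. Let $s$ be the total coefficient of $h$. The loadings on $f^*,f,u,x_3$ are
$$\sqrt{1-\delta}\,s,\qquad d_1-d_2,\qquad \sqrt\delta\{s+(d_1+d_2)/2\},\qquad d_3.$$
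These determine $(d_1,d_2,d_3)$ through a linear map depending only on $\delta$. The smallest eigenvalue of the covariance matrix is therefore bounded below. All variances lie in $[1,2]$, and rescaling covariates changes neither selections nor fitted values. After rescaling, Conditions 1–2 hold.

The population gains $T_{jS}^2$ are computed as follows.

* A set of false covariates that explains a fraction $\rho$ of the variance of $h$ explains $\delta\rho$ of the variance of $u$.
* Up to $o(1)$, one covariate of type $a$ or $b$ has $\rho=1/2$, and two have $\rho=2/3$.
* The pair $(b_j,w_{jl})$ has $\rho=1/\{2-(1-\delta)^2\}\ge8/9$. A follower of $b_j$ has zero gain while $b_j$ is unselected.
* Given false covariates only, the residual variance $\omega$ of $u$ lies in $[1-\delta,1]$. The gain of $x_1$ or $x_2$ is then $\delta\omega^2/(4+\delta\omega)\in[0.21\delta,0.25\delta]$.
* One of $x_1,x_2$, together with any false covariates, explains at most $5\delta/4$ of the variance of $u$. Both together explain all of it.
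* The gain of $x_3$ is $\vartheta^2=o(1)$.

By (4.2), on $\mathscr G$ every sample therefore begins with one of two paths, up to exchanging $x_1$ and $x_2$:
$$\text{short: } a_j,\ x_1,\ x_2;\qquad\qquad\text{long: } b_j,\ w_{jl},\ x_1,\ x_2 .$$
All gains along these paths are bounded away from zero.

### Step 5

This step chooses $\alpha_n$ so that, for each $v\ge1$,
$$\mathrm P(\text{sample }0\text{ starts with some }a_j)\le9p^{-2c_0/K},\qquad \mathrm P(\text{sample }v\text{ starts with some }b_j)\le9p^{-2c_0/K}. \tag{4.13}$$

Fix a sample. Each covariate of type $a$ or $b$ has the form $\alpha h+e$ with $\alpha\in\{\alpha_n,1\}$. The variables $e$ are standard normal, mutually independent, and independent of $(h,y)$. With probability at least $1-1/p$, all sample second moments of these variables are within $O(\lambda)$ of their means. The expansion (4.2) with $S=\emptyset$ then reads
$$\sqrt2\,T^v_{j\emptyset}=\mu(\alpha)+D^v+\mathbb E^v\big[eq-\tfrac14\sqrt\delta(e^2-1)\big]+O(\lambda^2).$$
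Here $\mu(\alpha)=\alpha\sqrt{2\delta/(1+\alpha^2)}$ and $q=y-\frac12\sqrt\delta\,h$. The term $D^v=(\mathbb E^v-\mathrm E)[hy-\frac14\sqrt\delta h^2]$ is common to both families. Replacing $\alpha_n$ by $1$ in the fluctuation terms has cost only $O(\lambda^2)$.

Given the sample values of $(h,y)$, rotate $\mathbb R^{n_v}$ so that the vector of values of $q$ becomes constant and positive. The rotated vectors $\tilde e$ are again independent standard normal vectors. With $\sigma_q^2=\operatorname{Var}(q)$,
$$\mathbb E^v[eq]=\mathbb E^v[q^2]^{1/2}\,\mathbb E^v[\tilde e]=\sigma_q\mathbb E^v[\tilde e]+O(\lambda^2),\qquad\mathbb E^v[e^2]=\mathbb E^v[\tilde e^2].$$
Consequently, with $\sigma^2=\sigma_q^2+\delta/8$,
$$\sqrt2\,T^v_{j\emptyset}=\mu(\alpha)+D^v+\sigma n_v^{-1/2}Y_j+O(\lambda^2). \tag{4.14}$$
The $Y_j$ are independent standardized sums of $n_v$ i.i.d. copies of $\sigma_q\tilde e-\frac14\sqrt\delta(\tilde e^2-1)$.

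Cramér's theorem ([17, Chapter VIII]; see also [3]) states that a standardized sum $Y$ of $N$ i.i.d. variables satisfies $\mathrm P(Y>x)=(1+o(1))\bar\Phi(x)$ uniformly for $0\le x=o(N^{1/6})$. It requires a uniformly bounded exponential moment for the standardized summands, which holds here.

Define $z_A,z_B$ by $\bar\Phi(z_A)=1/N_A$ and $\bar\Phi(z_B)=1/N_B$. Then $z_A\sim\sqrt{2\delta L}$ and $z_B\sim\sqrt{\delta L}$. Let $M_A,M_B$ be the maxima of the $Y_j$ in the two families, and put $r=(z_A-z_B)/(16K)\le z_B/2$. The inequality $\bar\Phi(x+r)\le e^{-xr}\bar\Phi(x)$, used at $x=z_A$ and $x=z_A-r$, gives
$$\mathrm P(|M_A-z_A|>r)\le2e^{-z_Ar}+\exp(-\tfrac12e^{z_Ar/2})\le4e^{-z_Ar/2}.$$
The same holds for $B$. Both bounds are at most $4p^{-2c_0/K}$, because $(\sqrt2-1)/32>1/100$.

Now define $\alpha_n$ by
$$\mu(1)-\mu(\alpha_n)=\tfrac12\sigma(z_A-z_B)\{n^{-1/2}+(n-m)^{-1/2}\}.$$
Since $\mu'(1)>0$, indeed $\alpha_n=1-O(\lambda)$. By (4.14), the largest value of $\sqrt2\,T^v_{j\emptyset}$ in family $a$ minus the largest in family $b$ is
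$$\pm\tfrac12\sigma(z_A-z_B)\{(n-m)^{-1/2}-n^{-1/2}\}+\sigma n_v^{-1/2}\{(M_A-z_A)-(M_B-z_B)\}+O(\lambda^2).$$
The sign is $+$ in a training sample and $-$ in the full sample. The first term has absolute value at least $4\sigma r/\sqrt n$. When both maxima are within $r$ of their centers, the second has absolute value at most $2\sqrt2\sigma r/\sqrt n$. The third is $o(r/\sqrt n)$, since $K\lambda\to0$. This proves (4.13).

### Step 6

Assume $K\log K\le c_0L$. Then $K=o(L)$ and $K\le p^{c_0/K}$, so $9(K+1)p^{-2c_0/K}\to0$. With probability $1-o(1)$, the full sample takes the long path and every training sample takes the short path.

For part (i), let $\vartheta=0$. Each training sample has selected $S_0$ after three steps. By (4.12), $\hat k\le3$ with probability $1-o(1)$. The first three selections on the long path include only one of $x_1,x_2$, so $R^0_{\hat k}\ge1-5\delta/4$. Part (i) follows from (4.1) and (4.11).

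### Step 7

For part (ii), let $\kappa=10\sqrt\delta\,\lambda$ and $\vartheta=3\kappa$. The first task is to show that $\hat t<16\kappa^2$.

Let $S$ consist of $x_1$, $x_2$, one covariate of type $a$, and possibly $x_3$. By (4.2),
$$T^v_{jS}=\vartheta1\{j=3\}+\mathbb E^v[\tilde x_{jS}\varepsilon]+O(\lambda^2).$$
Form a list of $O(p^{2\delta})$ standard normal variables. It contains all $g_j$. For each such $S$, it also contains an orthonormal basis of the span of $x_S$, and every $\tilde x_{jS}$ for which $j$ is not a follower.

If $\zeta$ is standard normal and independent of $\varepsilon$, conditioning on the errors gives
$$\mathrm P\big(|\mathbb E^v[\zeta\varepsilon]|>x\lambda,\ \mathbb E^v[\varepsilon^2]\le3/2\big)\le2p^{-x^2/6}.$$
With probability $1-o(1)$, in every sample, $|\mathbb E^v[\zeta\varepsilon]|\le5\sqrt\delta\lambda$ for all $\zeta$ in the list, and $|\mathbb E^v[e_{jl}\varepsilon]|\le4\lambda$ for all $j,l$. A follower is independent of $x_S$, so it is its own standardized residual, and $|\mathbb E^v[w_{jl}\varepsilon]|\le9\sqrt\delta\lambda$. Hence
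$$|T^v_{jS}-\vartheta1\{j=3\}|\le\kappa\qquad\text{for all }j\notin S.$$

Each training sample therefore selects $x_3$ at step four, with gain in $[4\kappa^2,16\kappa^2]$, and its next gain is at most $\kappa^2$.

At $t=2\kappa^2$, all training samples stop after exactly four steps. Expanding the least squares error in the orthonormal basis gives $R^v_4\le(1+o(1))\,4(5\sqrt\delta\lambda)^2\le2\kappa^2$. At any $t\ge16\kappa^2$, all training samples stop without $x_3$ and have risk at least $\vartheta^2=9\kappa^2$.

Moreover, $K^{-1}\sum_v\sum_{k\le4}(Z^v_k)^2=O_P(1)$ and $1/m=o(\kappa^2)$. Uniformly over $k_1,\dots,k_K\le4$, the right side of (4.9) is thus $(1+o_P(1))R+o_P(\kappa)\sqrt R$, where $R=K^{-1}\sum_vR^v_{k_v}$. It follows that $\hat t<16\kappa^2$ with probability $1-o(1)$.

With this threshold, the full sample completes the long path. Its final model $\hat S$ contains a follower $w_{jl}$. Any other follower of the same $b_j$ satisfies
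$$\|\mathscr Q_{\hat S}\mathbf w_{jl'}\|_2^2\le\|\mathbf w_{jl'}-\mathbf w_{jl}\|_2^2\le3\delta n .$$
Apply (4.6), with $\tau^2=\delta$, simultaneously to all $N_B$ families of followers. Some gain at $\hat S$ is at least $\ell(\hat S)\lambda^2/6$. Since the algorithm has stopped,
$$\ell(\hat S)\le6\hat t/\lambda^2\le9600\,\delta=0.96\,\eta^2.$$
The triangle inequality gives $\mathscr E(\hat\theta_{\rm thr})\ge\mathbb E_n[\varepsilon^2]^{1/2}-\ell(\hat S)^{1/2}\ge1-\eta$.

Finally, $\mathrm P(\chi^2_k>8kL)\le2^{k/2}p^{-2k}$. By a union bound, with probability $1-o(1)$ the projection of the error vector onto any $k$ columns has squared norm at most $8kL$, for all $k$. Hence
$$0.96\ge\ell(\hat S\cup S_0)\ge\mathbb E_n[\varepsilon^2]-8(|\hat S|+3)\lambda^2,$$
which gives $|\hat S|\ge n/(300L)$. ∎

## 5. Proof of Theorems 2 and 3

### Proof of Theorem 2

Here the sample size is detected by many near ties between pairs of covariates. Fix an integer $q>4/\eta^2$ and a number of blocks $J$. Block $j$ contains true covariates $u_{j1},\dots,u_{jq}$ and a false covariate
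$$w_j=\rho_{jn}\sum_{l=1}^qu_{jl}+(1-q\rho_{jn}^2)^{1/2}e_j .$$
The $u_{jl}$, the $e_j$, and all covariates outside the blocks are independent standard normals. Let
$$y=\nu\sum_{j=1}^J\Big(\gamma_ju_{j1}+\sum_{l=2}^qu_{jl}\Big)+\varepsilon,\qquad1+\zeta>\gamma_1>\dots>\gamma_J>1 .$$
Here $\zeta\in(0,1)$ is small and depends only on $q$. The scale $\nu>0$ makes the signal variance $1/K$, so $\nu^2\ge1/(4KqJ)$. Put $\rho_j=\gamma_j/(\gamma_j+q-1)$, and choose $\rho_{jn}\to\rho_j$ so that
$$\mathrm E[w_jy]-\mathrm E[u_{j1}y]=\sqrt{2(1-\rho_j)/n}.$$
The eigenvalues of $\Sigma$ are $1$ and $1\pm\rho_{jn}\sqrt q$. They lie in $[1-\eta,1+\eta]$, since $\rho_j<2/q$.

Consider the limiting values of $|T_{\cdot S}|/\nu$ within block $j$.

* In an untouched block, $w_j$ and $u_{j1}$ have value $\gamma_j$, and the other covariates have value $1$.
* If only $w_j$ is selected, the values of the true covariates tend to $\sqrt{(q-1)/(q+1)}<1$ as $\zeta\to0$.
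* Suppose $w_j$ is unselected and $l\ge1$ true covariates, including $u_{j1}$, are selected. The remaining true covariates have value $1$. The value of $w_j$ is $\rho_j(q-l)/(1-l\rho_j^2)^{1/2}$, which is below $1$ for small $\zeta$ and is zero for $l=q$.

Covariates outside the blocks have value zero. As long as a true covariate is unselected, some true covariate has positive value.

With probability $1-o(1)$, step $j\le J$ in each sample therefore selects $w_j$ or $u_{j1}$. After step $J$, only true covariates enter until all are selected. If $F^v$ counts the false selections in the first $J$ steps, sample $v$ completes $S_0$ at step $qJ+F^v$.

Fix a possible sequence of first $J$ selections, and let $S(j)$ be its first $j-1$ elements. Up to an event of vanishing probability, this sequence occurs exactly when the statistics
$$\sqrt{n_v}\,\big(T^v_{w_j,S(j)}-T^v_{u_{j1},S(j)}\big),\qquad j\le J,$$
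have the corresponding signs. By (4.2) and the central limit theorem, they are asymptotically jointly normal. Their means are $\sqrt{2(1-\rho_j)n_v/n}$. Their covariances are those, under the limiting distribution, of
$$\psi_j=(w_j-u_{j1})\big\{r_{S(j)}-\tfrac12\nu\gamma_j(w_j+u_{j1})\big\}.$$

In that distribution, $w_j-u_{j1}$ is uncorrelated with $y$, with $w_j+u_{j1}$, and with the earlier blocks. It is therefore independent of them jointly. Hence the $\psi_j$ are uncorrelated, and $\operatorname{Var}(\psi_j)$ is $2(1-\rho_j)$ times the variance of the term in braces. That variance lies between $1$ and $\operatorname{Var}(y)=1+1/K$.

In the limit, conditionally on any history, step $j$ thus selects $w_j$ with probability at least $\Phi((1+1/K)^{-1/2})$ in the full sample. In a training sample, the probability is at most $\Phi((1-1/K)^{1/2})$. Call the difference of these two numbers $3d$, which is positive. Azuma's inequality and a union bound give
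$$\liminf_n\mathrm P\Big(F^0-\max_{v\ge1}F^v\ge dJ\Big)\ge1-(K+1)e^{-d^2J/2}.$$

Applying (4.12) to each $k_0\le(q+1)J$ shows that $\hat k\le qJ+\max_{v\ge1}F^v$ with probability $1-o(1)$. On both events, the refitted model omits at least $dJ$ true covariates, so $R^0_{\hat k}\ge(1-\eta)d/(4Kq)$. This bound does not depend on $J$. Taking $J$ large and using (4.1) proves the theorem. ∎

### Proof of Theorem 3

Use the design of Steps 4 and 5 with $\eta=1/2$ and $\vartheta^2=p^{c_0/K}\lambda^2$. The assumptions give $\vartheta/\lambda\to\infty$ and $\vartheta^2\le K\lambda^2\to0$.

By (4.2), on $\mathscr G$ every sample selects $x_3$ immediately after $x_1$ and $x_2$. A short path therefore completes $S_0$ at step four. A long path lacks only $x_3$ at that step, so (4.4) gives $R^v_4\le C\vartheta^2$.

By (4.13) and Markov's inequality, with probability $1-o(1)$ the fraction of training samples with a long path is at most $p^{-3c_0/(2K)}$. For $k_0=4$, the average in (4.12) is then at most $Cp^{-c_0/(2K)}\lambda^2=o(\lambda^2)$. Hence $\hat k\le4$ with probability $1-o(1)$. The full sample takes the long path with probability $1-o(1)$, so the final model omits $x_3$ and $R^0_{\hat k}\ge\vartheta^2$. Apply (4.1). ∎

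## 6. Proof of Theorem 4

Say that a fold *agrees* if its training sample makes the same first $k_*$ selections as the full sample. The proof bounds the fraction of agreeing folds from below, in five steps. Step 1 linearizes the comparisons that determine the path. Step 2 shows that few comparisons are close. Step 3 finds one statistic that moves all comparisons in favor of the full-sample path. Step 4 counts the folds in which that statistic is large. Step 5 concludes.

By exchangeability, the partition into folds may be taken uniformly random and independent of the data. Let $\mathrm P^*$ denote probability over the partition, given the data. For a function $f$, define
$$\mathbb G_vf=-m^{-1/2}\sum_{i\in I_v}\{f(z_i)-\mathbb E_nf\}=\frac{n-m}{\sqrt m}(\mathbb E^vf-\mathbb E_nf).$$

### Step 1

Let $j_1,\dots,j_{k_*}$ be the full-sample selections, and let $\epsilon_l$ be the sign of $T^0_{j_l\hat S_{l-1}}$. A *comparison* is a triple $\iota=(l,j,s)$ with $l\le k_*$, $j\notin\hat S_l$ and $s=\pm1$. With $S=\hat S_{l-1}$, set
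$$F^v_\iota=\epsilon_lT^v_{j_lS}-sT^v_{jS},\qquad\psi_\iota=\epsilon_l\psi_{j_lS}-s\psi_{jS},\qquad g_\iota=\sqrt nF^0_\iota\ge0 .$$
Fold $v$ agrees if $F^v_\iota>0$ for all $\iota$. On $\mathscr G$, (4.2) gives
$$\frac{n-m}{\sqrt m}F^v_\iota=\frac{K-1}{\sqrt K}g_\iota+\mathbb G_v\psi_\iota+O\big(L\sqrt{K/n}\big).$$
There is thus a deterministic $\eta_n\to0$ such that, on $\mathscr G$, fold $v$ agrees unless the following event occurs:
$$\mathscr B_v=\big\{\mathbb G_v\psi_\iota\le\eta_n-\tfrac12\sqrt Kg_\iota\ \text{ for some }\iota\big\}.$$

### Step 2

This step proves that, for some constant $C_1$,
$$W=\sum_\iota e^{-C_1\sqrt L\,g_\iota}\quad\text{satisfies}\quad\mathrm E[W1_{\mathscr G^0}]\le C. \tag{6.1}$$
The bound is an analogue, along an adaptive path, of anti-concentration for Gaussian maxima [4].

Fix $(l,j,s)$ and run Algorithm 1 without covariate $j$. Let $S$ be its first $l-1$ selections, and let $t_*^2$ be its $l$th gain, with $t_*\ge0$. If $j\notin\hat S_l$, this run coincides with the original through step $l$. If $sT^0_{jS}>t_*$, then $j\in\hat S_l$.

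Let $\mathbf r=\mathscr Q_S\mathbf y/\|\mathscr Q_S\mathbf y\|_2$ and $\xi=s\mathbf r'\mathbf x_j$. Let $\omega$ be the distance from $\mathbf x_j$ to the span of $\mathbf y$ and the columns in $S$. Then
$$\sqrt n\,sT^0_{jS}=H(\xi),\qquad H(\xi)=\|\mathscr Q_S\mathbf y\|_2\,\frac{\xi}{\sqrt{\xi^2+\omega^2}} .$$
Let $\mathscr F$ be generated by $\mathbf y$, the other columns, and the component of $\mathbf x_j$ orthogonal to $\mathbf r$. Given $\mathscr F$, the function $H$ is fixed and increasing. Also $\xi=\xi_0+\tau Z$, where $\xi_0$ is fixed, $Z$ is standard normal, and $\lambda_{\min}(\Gamma)\le\tau^2\le1$.

Let $z_*\le\infty$ be the infimum of those $z$ for which $H(\xi_0+\tau z)>\sqrt n\,t_*$. Then
$$\bar\Phi(z_*)\le\mathrm P(j\in\hat S_l\mid\mathscr F).$$

On $\mathscr G^0$, both $\|\mathscr Q_S\mathbf y\|_2^2$ and $\omega^2$ are at least $cn$, and $\xi^2+\omega^2\le Cn$. So $H'\ge c$ within distance $\sqrt n$ of the realized $\xi$. On $\mathscr G^0\cap\{j\notin\hat S_l\}$, it follows that $Z\le z_*$ and $g_\iota\ge c\min(z_*-Z,\sqrt n)$. For a large constant $C_1$, therefore,
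$$e^{-C_1\sqrt Lg_\iota}\le e^{-4\sqrt L(z_*-Z)}1\{Z\le z_*\}+p^{-4}.$$

Let $\phi$ be the standard normal density. If $z_*\le3\sqrt L$, use $\phi(z_*-x)\le\phi(z_*)e^{z_*x}$ and $\phi(z)\le(1+\max(z,0))\bar\Phi(z)$. The first term on the right then has conditional mean at most $\phi(z_*)/\sqrt L\le4\bar\Phi(z_*)$. If $z_*>3\sqrt L$, splitting at $Z=2\sqrt L$ bounds its conditional mean by $2p^{-2}$.

The triple $(l,j,s)$ thus contributes at most $4\mathrm P(j\in\hat S_l)+3p^{-2}$ to the expectation in (6.1). Since $\sum_j\mathrm P(j\in\hat S_l)=l$, summing proves (6.1).

### Step 3

In this step, population moments are computed with the selected indices and signs held fixed. Let $M=1+8\varphi^{-3/2}$, and define
$$\zeta=\sum_{l=1}^{k_*}M^{-l}\epsilon_lx_{j_l},\qquad\chi=\varepsilon\,\zeta/\operatorname{sd}(\zeta).$$
Then $\mathrm E[\chi]=0$, $\operatorname{Var}(\chi)=1$, and $c\le\operatorname{sd}(\zeta)\le1$. Since $r_S-\varepsilon$ is a function of $x$, a comparison $\iota=(l,j,s)$ with $S=\hat S_{l-1}$ satisfies
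$$\mathrm E[\psi_\iota\,\varepsilon\zeta]=\mathrm E[(\epsilon_l\tilde x_{j_lS}-s\tilde x_{jS})\zeta].$$

The terms of $\zeta$ before the $l$th contribute zero. The residual variance of $x_{j_l}$ given $x_S$ is at least $\varphi$. The correlation $\rho$ of $\tilde x_{j_lS}$ and $\tilde x_{jS}$ satisfies $1-\rho^2\ge\varphi$, and hence $1-|\rho|\ge\varphi/2$. So the $l$th term contributes at least $M^{-l}\varphi^{3/2}/2$. The later terms contribute at most $2M^{-l}/(M-1)=M^{-l}\varphi^{3/2}/4$ in absolute value.

Hence $\operatorname{Cov}(\psi_\iota,\chi)\ge c$ for every comparison. Also $\operatorname{Var}(\psi_\iota)\le C$. There are consequently constants $\mu\in(0,1)$ and $c_2\in(0,1/3)$ such that
$$\operatorname{Var}(\chi-\mu\psi_\iota)\le1-3c_2\qquad\text{for all }\iota. \tag{6.2}$$

### Step 4

Three facts about sampling without replacement are used. Let $f$ have empirical variance $\sigma_f^2$, and suppose $\max_i|f(z_i)-\mathbb E_nf|\le H_f$.

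(a) Bernstein's inequality applies, by [8, Theorem 4]. For $x\ge0$,
$$\mathrm P^*(\mathbb G_vf\ge x)\le\exp\Big\{-\frac{x^2}{2(\sigma_f^2+H_fx/\sqrt m)}\Big\}.$$

(b) The distribution function of $\mathbb G_vf/(\sigma_f\sqrt{1-1/K})$ differs from $\Phi$ by at most an absolute constant times $H_f/(\sigma_f\sqrt m)$ [9].

(c) A uniformly permuted vector is negatively associated [13]. In particular, the events $\{\mathbb G_vf\ge x\}$ for distinct $v$ have nonpositive covariance.

Let $\mathscr H$ be the event on which $\mathscr G^0$ holds, $\max_{i,j}z_{ij}^2\le CL$, and all fourth-order sample moments of $z$ are within $C\sqrt{L^5/n}=o(1)$ of their means. Gaussian tail bounds, followed by Hoeffding's inequality for the truncated products, give $\mathrm P(\mathscr H)\to1$.

The functions $\chi$ and $\chi-\mu\psi_\iota$ are quadratic forms in boundedly many coordinates of $z$, with bounded coefficients. On $\mathscr H$, they therefore have $H_f\le CL$, and their empirical variances are uniformly within $o(1)$ of their population variances. Work on $\mathscr H$.

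Put $C_2=2C_1^2/\mu^2$, $C_3=4C_2/c_2$ and $C_0=2C_3$. For a constant $A\ge1$, define
$$a=\sqrt{A+C_3L/K},\qquad\mathscr A_v=\{\mathbb G_v\chi\ge a\},\qquad\pi=\mathrm P^*(\mathscr A_v).$$
The assumption $K\log K\ge C_0L$ implies $K\to\infty$, $a\le\sqrt L$, and
$$e^{-a^2}=e^{-A}p^{-C_3/K}\ge e^{-A}K^{-1/2}.$$
By (b), $\pi\ge\bar\Phi((1+o(1))a)-CL\sqrt{K/n}$, and the last term is $o(K^{-1/2})$. Hence, for a constant $c_3>0$ not depending on $A$,
$$\pi\ge c_3e^{-(1+c_2/2)a^2/2}\ge c_3e^{-A}p^{-C_3/K},\qquad K\pi\to\infty. \tag{6.3}$$

On $\mathscr A_v\cap\mathscr B_v$, some comparison satisfies
$$\mathbb G_v(\chi-\mu\psi_\iota)\ge a-\eta_n+\min\big(\tfrac12\mu\sqrt Kg_\iota,\,2\sqrt L\big).$$
The right side is at most $3\sqrt L$, and $L^{3/2}/\sqrt m\to0$. By (a), (6.2), and a union bound,
$$\mathrm P^*(\mathscr A_v\cap\mathscr B_v)\le e^{-(1+c_2)a^2/2}\sum_\iota\big(e^{-\mu^2Kg_\iota^2/8}+p^{-2}\big).$$
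For every $g$, it holds that $\mu^2Kg^2/8\ge C_1\sqrt Lg-C_2L/K$. The sum is therefore at most $p^{C_2/K}(W+1)$. By (6.3) and the definition of $a$,
$$\mathrm P^*(\mathscr A_v\cap\mathscr B_v)\le c_3^{-1}e^{-c_2A/4}(W+1)\,\pi. \tag{6.4}$$

By (c) and Chebyshev's inequality, at least $3K\pi/4$ of the events $\mathscr A_v$ occur, except with conditional probability $16/(K\pi)=o(1)$. By (6.4), Markov's inequality and (6.1), at most $K\pi/4$ of the events $\mathscr A_v\cap\mathscr B_v$ occur, except with unconditional probability $Ce^{-c_2A/4}+o(1)$. The fraction $\hat\pi$ of agreeing folds thus satisfies
$$\liminf_n\mathrm P\big(\hat\pi\ge\tfrac12c_3e^{-A}p^{-C_3/K}\big)\ge1-Ce^{-c_2A/4}.$$
Since $A$ is arbitrary, $1/\hat\pi=O_P(p^{C_3/K})$.

### Step 5

If $\hat k\le k_*$, every agreeing fold has $\hat S^v_{\hat k}=\hat S_{\hat k}$. By (4.4) and (4.11),
$$\varphi\,\hat\pi\,\beta(\hat S_{\hat k})^2\le\bar R_{\hat k}=O_P(\lambda^2).$$
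If $\hat k>k_*$, then $\beta(\hat S_{\hat k})\le C\lambda$ by (4.5). In both cases, $\beta(\hat S_{\hat k})^2=O_P(p^{C_3/K}\lambda^2)$. Since $\hat k=O_P(1)$ by (4.11), the theorem follows from (4.4) and (4.1) in the full sample. ∎

## 7. Conclusion

The convergence rates of forward regression do not survive cross-validation with a fixed number of folds. When the number of steps is tuned and sparsity is bounded, order $\log p/\log\log p$ folds are necessary and sufficient for uniform consistency, and order $\log p$ folds are necessary and sufficient for the usual rate.

The results are asymptotic, and the constants have not been optimized. The constant at the consistency transition, the dependence on growing sparsity, and an upper bound for the threshold version are not determined here.
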